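\documentclass[11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\pbinom}{Bin}
\DeclareMathOperator{\ppois}{Po}
\DeclareMathOperator{\pnorm}{N}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact lower bounds for i.i.d.\ sums with an atom at the maximum exceeding values above their mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Let \(X_1, \dotsc, X_n\) be independent and identically distributed with
  \(X_i \leq 1\), \(\expect(X_i) \geq p\) and \(\prob(X_i = 1) \geq p\). We ask
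  how small the probability can be that their sum exceeds an integer \(k\) with
  \(np \leq k < n\). When \(np(1-p)\) is larger than an absolute constant, which
  we do not make explicit, we show that the minimum is exactly the smaller of
  \(\prob(\pbinom(n,p) > k)\) and \((1-(1-p)/(n-k))^n\). The minimiser changes
  about \(0.3375\) binomial standard deviations above the mean. From two
  standard deviations onward the binomial distribution is a minimiser for all
  \(n\) and \(p\). As a consequence, a non-constant integrable variable whose
  maximum has probability at least \(K/n\), with \(K\) an absolute constant,
  has a sample mean strictly above its expectation with probability at least
  \((1-1/n)^n\), and this is sharp.
\end{abstract}

\section{Introduction}

Greenberg and Mohri~\cite{GM} showed that a \(\pbinom(n,p)\) variable with
\(p > 1/n\) reaches its mean with probability at least \(1/4\). Simpler proofs
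and the exact range of \(p\) are due to Doerr~\cite{Doerr} and
Pinelis~\cite{Pinelis}. Wiklund~\cite{Wiklund} derived the result from an
inequality of Hoeffding~\cite{Hoeffding}, and found sharp bounds for exceeding
the mean by any integer. Ai, Karagiannis, Ku\v{z}elka and Pelekis~\cite{AKKP}
have since treated integer valued variables with increasing failure rate.
Further out in the tail there is the classical lower bound of
Slud~\cite{Slud}.

These results concern special distributions, while the quantities met in
applications are often sums of quite general terms. For upper bounds this
matters little, since binomial tails control the tails of all sums of bounded
independent variables up to a constant factor, as shown by
Bentkus~\cite{Bentkus}. For lower bounds some assumption is needed to exclude
constant summands. The condition \(p > 1/n\) suggests one, namely a lower bound
on the probability that a summand takes its largest value. We therefore keep
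the atom of a Bernoulli variable at \(1\), and replace its atom at \(0\) by an
arbitrary distribution on \((-\infty, 1]\) with the same mean. Can this make
the upper tail of the sum any lighter?

The closest earlier work concerns the inequality of Feige~\cite{Feige}. In its
sharp form it says that a sum of \(n\) independent non-negative variables with
mean \(1\) is less than \(n+1\) with probability at least \(1/e\). This form
was proved by Nie and Wei~\cite{NW} and by Fu, Han, Wang, Yan, Zhang and
Zhou~\cite{FHW}, building on Vlassis and Thomas~\cite{VT}. Ling~\cite{Ling}
went on to prove the more general conjecture of Samuels, which Han and
Nie~\cite{HN} refined. Identically distributed summands are studied by Chi, Sun
and Wang~\cite{CSW}. The bounds of Feige and Samuels need a threshold strictly
on the favourable side of the mean, whereas ours lies at the mean or on the
other side. By conditioning, Feige's inequality shows that the tail in our
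question is at least \(1/e\) times the binomial one.

We give the exact answer for identically distributed summands, at every integer
threshold from the mean upward, provided that the binomial variance is large.
Close to the mean the binomial distribution is not extremal, and the worst case
is a variable with one rare and very low value. Beyond about a third of a
standard deviation the binomial distribution takes over, and no factor is lost.
Beyond two standard deviations the latter statement needs no assumption on the
variance.

Our main tool is to follow the probability along the exponential family
generated by the summands. For Bernoulli variables this is the usual way of
writing a binomial tail as a beta integral, the identity behind the
interpolation in~\cite{Wiklund}. In general it gives an inequality in terms of
the shortfall below the threshold. The idea of bounding such probabilities by
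the mean shortfall is due to Ling~\cite{Ling}, see also~\cite{HN,CSW}. The
mean alone does not locate the change of minimiser, and we shall use the whole
distribution of the shortfall together with that of the overshoot.

\section{Main Results}

Throughout, \(0 < p < 1\), \(q = 1-p\) and \(\sigma^2 = npq\). We write
\(\mathcal{F}_p\) for the set of distributions of integrable random variables
\(X\) such that
\[
  X \leq 1, \qquad \expect(X) \geq p, \qquad \prob(X = 1) \geq p .
\]
No lower bound on \(X\) and no higher moments are assumed. The variables
\(X_1, \dotsc, X_n\) are independent copies of \(X\), and \(k\) is an integer
with \(np \leq k < n\).

Two members of \(\mathcal{F}_p\) stand out. One is the Bernoulli distribution.
The other takes the value \(1-(n-k)\) with probability \(q/(n-k)\) and the value
\(1\) otherwise, so that a single low value keeps the sum from exceeding \(k\).
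They give \(\prob(X_1 + \dots + X_n > k)\) the values
\[
  B_{n,p,k} = \prob(\pbinom(n,p) > k)
  \qquad\text{and}\qquad
  C_{n,p,k} = \Big(1 - \frac{1-p}{n-k}\Big)^{n},
\]
respectively.

\begin{theorem} \label{thm:main}
  There is an absolute constant \(\sigma_0\) with the following property. If
  \(np(1-p) \geq \sigma_0^2\), then for every integer \(k\) with
  \(np \leq k < n\),
  \[
    \min_{\mathcal{F}_p} \prob(X_1 + \dots + X_n > k)
    = \min\{ B_{n,p,k},\, C_{n,p,k} \}.
  \]
\end{theorem}

Let \(\Phi\) be the standard normal distribution function and define
\(z_0 = 0.33747\ldots\) by \(\Phi(-z_0) = 1/e\). If \(\sigma \to \infty\) and
\((k-np)/\sigma \to z\), then \(B_{n,p,k} \to \Phi(-z)\) and
\(C_{n,p,k} \to 1/e\). The change of minimiser thus takes place at
\(k = np + (z_0 + o(1))\sigma\).

The proof uses compactness and gives no value for \(\sigma_0\). A little
further from the mean we have an explicit result.

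\begin{theorem} \label{thm:tail}
  For all \(n\) and \(p\), every distribution in \(\mathcal{F}_p\) and every
  integer \(k \geq np + 2\sqrt{np(1-p)}\),
  \[
    \prob(X_1 + \dots + X_n > k) \geq \prob(\pbinom(n,p) > k).
  \]
\end{theorem}

We do not know whether the formula in Theorem~\ref{thm:main} remains true in
the cases left over, where \(\sigma < \sigma_0\) and \(k < np + 2\sigma\).

The assumption of an atom is less restrictive than it looks, since one can
always be created by truncation.

\begin{corollary} \label{cor:quantile}
  Let \(X\) be any integrable random variable, with quantile function \(Q\).
  Put \(x_1 = Q(q)\) and \(x_0 = q^{-1}\int_0^q Q(u)\,du\), and let \(k\) be an
  integer with \(np \leq k < n\). Then
  \[
    \prob\big(X_1 + \dots + X_n \geq kx_1 + (n-k)x_0\big)
  \]
  is at least \(B_{n,p,k}\) if \(k \geq np + 2\sigma\), and at least
  \(\min\{B_{n,p,k}, C_{n,p,k}\}\) if \(\sigma \geq \sigma_0\).
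\end{corollary}

In this range, lower bounds for binomial tails such as that of Slud therefore
carry over to arbitrary distributions. At the mean itself we obtain the
following.

\begin{corollary} \label{cor:mean}
  There is an absolute constant \(K\) with the following property. If \(X\) is
  integrable, not almost surely constant, and equal to its essential supremum
  with probability at least \(K/n\), then
  \[
    \prob\big(X_1 + \dots + X_n > n\expect(X)\big) \geq (1-1/n)^n .
  \]
\end{corollary}

Equality holds for Bernoulli variables with mean \(1-1/n\). After a change of
sign, Corollary~\ref{cor:mean} says that the additive slack in Feige's
inequality can be dropped for identically distributed summands, at no cost in
the limiting constant \(1/e\), once a bounded number of them are expected to
vanish. One cannot take \(K = 3\), since
\(\prob(\ppois(3) > 3) = 1 - 13e^{-3} < 1/e\).

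The core of Theorem~\ref{thm:main} is its counterpart for infinitely divisible
distributions.

\begin{theorem} \label{thm:id}
  Let \(V\) be integrable and infinitely divisible with \(\expect(V) \geq 0\).
  Suppose that its L\'evy measure is carried by \((-\infty,0)\) and that its
  Gaussian component has variance at least \(1\). Then for every
  \(z \geq z_0\),
  \[
    \prob(V > z) \geq \Phi(-z),
  \]
  with equality only if \(V\) is standard normal.
\end{theorem}

The threshold \(z_0\) cannot be lowered. If \(V\) is the sum of a standard
normal variable and an independent copy of \(M(\lambda - \ppois(\lambda))\),
where \(0 < \lambda < 1\), then \(\prob(V > z) \to e^{-\lambda}\) as
\(M \to \infty\).

\section{Proofs}

It is convenient to work with lower tails of non-negative variables. All three
theorems rest on the following inequality, or on its infinitely divisible
version.

\begin{lemma} \label{lem:tilt}
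  Let \(S\) be the sum of independent copies \(Y_1, \dotsc, Y_n\) of a
  non-negative variable \(Y\) with finite mean \(\mu\), and suppose that
  \(P = \prob(S < t) > 0\). Let \(D\) have the conditional distribution of
  \(t - S\) given \(S < t\), and put \(R = \expect(D)\) and
  \(L = R + n\mu - t\). Then \(L \geq 0\), with equality only if \(P = 1\). If
  \(R > \mu\), then
  \[
    -\log P
    \leq L \int_0^\infty \frac{e^{s\mu}}{\expect(e^{sD})}\,ds
    \leq \frac{L}{R-\mu}.
  \]
\end{lemma}

\begin{proof}
  The first claim holds since \(L = \expect(S) - \expect(S \mid S < t)\). For
  \(s \geq 0\) let
  \[
    M(s) = \expect(e^{-sY}), \qquad
    A(s) = \expect(e^{-sS}; S < t), \qquad
    P_s = A(s)/M(s)^n .
  \]
  Then \(P_0 = P\), and \(P_s \to 1\) as \(s \to \infty\). Let \(Y_0\) be a
  further copy of \(Y\) and write \(S' = S - Y_n\). By symmetry,
  \[
    M(s)A(s)\frac{d}{ds}\log P_s
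    = n\expect\big((Y_0 - Y_n)e^{-s(S' + Y_0 + Y_n)};\ S' + Y_n < t\big).
  \]
  The part of the expectation where also \(S' + Y_0 < t\) vanishes, as one sees
  by exchanging \(Y_0\) and \(Y_n\). On the remaining part \(Y_0 > Y_n\) and
  \(S' + Y_0 + Y_n \geq t\). The right hand side is therefore at most
  \(e^{-st}\) times its value at \(s = 0\), which is \(PL\). As
  \(A(s) = Pe^{-st}\expect(e^{sD})\), this gives
  \[
    \frac{d}{ds}\log P_s \leq \frac{L}{M(s)\expect(e^{sD})}.
  \]
  Now integrate, using \(M(s) \geq e^{-s\mu}\) and then
  \(\expect(e^{sD}) \geq e^{sR}\).
\end{proof}

The outer inequality is a slightly weaker form, for identically distributed
summands, of the bounds in~\cite{Ling,HN}. If \(\mu > 0\) and
\(t = (n+1)\mu\), then \(P > 0\) and \(L = R - \mu\), so we recover Feige's
inequality for such summands,
\begin{equation} \label{eq:feige}
  \prob\big(Y_1 + \dots + Y_n < (n+1)\mu\big) \geq 1/e .
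\end{equation}

We now translate our problem. Given a distribution in \(\mathcal{F}_p\), put
\[
  Y_i = 1 - X_i, \qquad S = Y_1 + \dots + Y_n, \qquad t = n-k, \qquad d = k-np .
\]
The probability of interest is \(P = \prob(S < t)\), and it is positive. Since
\(\prob(Y = 0) \geq p\), the variable \(Y\) is distributed as the product of a
Bernoulli variable with mean \(q\) and an independent \(U \geq 0\) with
\(\expect(U) \leq 1\). Adding a positive constant to \(U\) can only decrease
\(P\), so we assume from now on that \(\expect(U) = 1\). Then
\(\expect(S) = nq = t + d\), and \(S\) is distributed as \(T_N\), where \(T_j\)
is the sum of \(j\) independent copies of \(U\) and \(N \sim \pbinom(n,q)\) is
independent of these. Put
\[
  u_j = \prob(T_j < t), \qquad \Delta = \expect\big((t - T_t)^+\big).
\]

In the Bernoulli case \(u_j\) is \(1\) for \(j < t\) and \(0\) for
\(j \geq t\). The next lemma shows that what is lost before \(t\) is mostly
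regained soon after.

\begin{lemma} \label{lem:regain}
  We have \(\sum_{j < t}(1 - u_j) \leq \Delta\), and \(1 - u_j \leq 1 - 1/e\)
  for \(j < t\). Moreover, with \(A = 2 + 2e\Delta\) and any integer
  \(l \geq 0\),
  \[
    \sum_{i=0}^{l-1} u_{t+i} \geq \Delta(1 - \beta_l),
    \qquad\text{where}\quad
    \beta_l = \frac{A(A+1)}{(A+l)(A+l+1)} .
  \]
\end{lemma}

\begin{proof}
  Let \(I_j = \expect((t - T_j)^+)\). Since
  \((y - U)^+ \geq y^+ - U\ind(y > 0)\), we have \(I_{j+1} \geq I_j - u_j\), as
  in Wald's identity. Summing from \(I_0 = t\) to \(I_t = \Delta\) gives the
  first claim. The second follows from Equation~\eqref{eq:feige}.

  Let \(J_i = \Delta - (u_t + \dots + u_{t+i-1})\), so that
  \(J_i \leq I_{t+i}\). We show by induction that \(J_i \leq \Delta\beta_i\),
  which is clear for \(i = 0\). Put \(\rho = (A+i)/2\) and note that
  \(\beta_{i+1} = \beta_i\rho/(1+\rho)\). If
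  \(I_{t+i} \leq (1+\rho)u_{t+i}\), then
  \(J_{i+1} \leq J_i\rho/(1+\rho)\), as required. Otherwise
  Lemma~\ref{lem:tilt} applies to \(T_{t+i}\) with \(\mu = 1\),
  \(R > 1 + \rho\) and \(L = R + i\). It gives
  \[
    u_{t+i}
    \geq \exp\Big(-1 - \frac{2(i+1)}{A+i}\Big)
    \geq \frac{1}{e}\Big(\frac{A-1}{A+i}\Big)^2
    \geq \frac{2\Delta A}{(A+i)^2}
    \geq \Delta(\beta_i - \beta_{i+1}),
  \]
  where we used \((A-1)^2 \geq A(A-2) = 2e\Delta A\). This completes the
  induction.
\end{proof}

Averaging over \(N\) gives a criterion that will be used twice.

\begin{lemma} \label{lem:criterion}
  We have \(P \geq B_{n,p,k}\) whenever
  \[
    \frac{d^2}{\sigma^2}\Big(2 + \frac{\lfloor d \rfloor}{3 + 2e\Delta}\Big)
    \geq 4(e-1).
  \]
\end{lemma}

\begin{proof}
  With \(w_j = \prob(\pbinom(n,p) = j)\),
  \[
    P - B_{n,p,k}
    = \sum_{i=0}^{k} w_{k-i}u_{t+i} - \sum_{j=1}^{t} w_{k+j}(1 - u_{t-j}).
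  \]
  Put \(l = \lfloor d+q \rfloor + 1\) and \(\eps = (d+q)/(tp)\). Then
  \(l \leq k+1\), and the ratios \(w_{j-1}/w_j = jq/((n-j+1)p)\) show that
  \(w_{k-i} \geq w_k\) for \(0 \leq i < l\) and that
  \(w_{k+j} \leq w_k(1+\eps)^{-j}\) for \(j \geq 1\). By
  Lemma~\ref{lem:regain} the first sum is at least \(w_k\Delta(1-\beta_l)\).

  For the second sum let \(\Sigma_m = \sum_{j=1}^m (1+\eps)^{-j}\). Summing the
  identity \(1 = (1+\eps)^{-j} + \eps\Sigma_j\) over \(j \leq m\), and using
  \(\Sigma_j \geq j\Sigma_m/m\), we find
  \(\Sigma_m \leq m/(1 + \eps(m+1)/2)\). Write \(b = 1 - 1/e\). By
  Lemma~\ref{lem:regain} the second sum is at most \(w_k\) times the piecewise
  linear function of \(\Delta\) that takes the value \(b\Sigma_m\) at \(bm\)
  for \(m = 0, 1, \dotsc\). That function is bounded by
  \[
    \frac{\Delta}{1 + \eps(1 + \Delta/b)/2},
  \]
  since this expression is concave in \(\Delta\) and the bound holds at the
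  nodes.

  It is thus enough that \(\eps(1 + \Delta/b)(1/\beta_l - 1) \geq 2\). This
  follows from the assumption, because
  \[
    1 + \frac{\Delta}{b} \geq \frac{A}{2(e-1)}, \qquad
    \frac{1}{\beta_l} - 1 = \frac{l}{A}\Big(2 + \frac{l-1}{A+1}\Big), \qquad
    \eps l \geq \frac{d^2}{\sigma^2}. \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
  The case \(k \geq n\) is trivial. Otherwise Lemma~\ref{lem:criterion}
  applies, since \(d \geq 2\sigma\) and \(8 > 4(e-1)\).
\end{proof}

We turn to Theorem~\ref{thm:id}, again with the sign reversed. Let \(Z\) be
integrable and infinitely divisible, with Gaussian variance \(a^2 > 0\) and
L\'evy measure \(\nu\) on \((0,\infty)\). Until the end of the proof of
Theorem~\ref{thm:id} we write \(P = \prob(Z < 0)\), let \(D\) have the
conditional distribution of \(-Z\) given \(Z < 0\), and put
\(R = \expect(D)\) and \(L = R + \expect(Z)\).

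The density \(f\) of \(Z\) is smooth and positive with bounded derivatives. Put
\(g(u) = f(-u)/P\), so that on \((0,\infty)\) the function \(g\) is the density
of \(D\). Differentiating the characteristic function and inverting gives the
standard Stein equation (compare~\cite{AH})
\begin{equation} \label{eq:stein}
  a^2 g'(u)
  = -(u + \expect(Z))g(u) + \int y\big(g(u) - g(u+y)\big)\,\nu(dy).
\end{equation}

\begin{lemma} \label{lem:idtilt}
  We have \(L = a^2g(0) + \int y\prob(D \leq y)\,\nu(dy)\). Define the
  overshoot \(H \geq 0\) by
  \[
    L\expect(e^{-sH})
    = a^2g(0) + \int y\expect\big(e^{-s(y-D)}; D \leq y\big)\,\nu(dy),
  \]
  and let \(L_s\) be the value of \(L\) after the distribution of \(Z\) has
  been tilted by \(e^{-sZ}\). Then
  \[
    L_s = L\,\frac{\expect(e^{-sH})}{\expect(e^{sD})}
    \qquad\text{and}\qquad
    -\log P = \int_0^\infty L_s\,ds \leq \frac{L}{R}.
  \]
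\end{lemma}

\begin{proof}
  The first identity is Equation~\eqref{eq:stein} integrated over \(u > 0\).
  Since \(Z\) has no negative jumps, the tilted distribution exists for all
  \(s \geq 0\). It is infinitely divisible with Gaussian variance \(a^2\) and
  L\'evy measure \(e^{-sy}\nu(dy)\), and the first identity applied to it is
  the formula for \(L_s\). If \(P_s\) is the tilted probability of
  \(\{Z < 0\}\), then \(\frac{d}{ds}\log P_s = L_s\) and \(P_s \to 1\).
  Finally, \(L_s \leq Le^{-sR}\) by Jensen's inequality.
\end{proof}

Write \(x = z_0\), and let \(\mathcal{C}\) be the class of all \(Z\) as above
with \(a \geq 1\) and \(\expect(Z) \leq x\). Call \(Z \in \mathcal{C}\) a
\emph{counterexample} if \(P \leq 1/e\) and \(Z\) is not \(\pnorm(x,1)\). The
plan is to study the worst counterexample.

\begin{lemma} \label{lem:minimiser}
  If there is a counterexample, then there is one with \(\expect(Z) = x\),
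  \(a = 1\) and \(\nu \neq 0\) which, with \(\eta = 1/g(0)\), satisfies
  \begin{equation} \label{eq:lagrange}
    \prob(D \leq y) \leq y/\eta \quad\text{for all } y > 0,
    \text{ with equality on the support of } \nu .
  \end{equation}
\end{lemma}

\begin{proof}
  We first find a counterexample that minimises \(P\) over \(\mathcal{C}\). If
  the infimum is \(1/e\), any counterexample will do. Otherwise take a
  minimising sequence. By Lemma~\ref{lem:idtilt} we have
  \(-\log P \leq 1 + x/R\), so \(R\) stays bounded along it. Hence so does
  \(\expect|Z| \leq 2R + x\), and a subsequence converges in distribution. By
  the convergence theorem for generating triplets \cite[Theorem~8.7]{Sato}, the
  limit is infinitely divisible with no negative jumps and with Gaussian
  variance at least \(1\). The same theorem and Fatou's lemma, applied to the
  large jumps, show that its mean is at most \(x\). It has no atoms, and so it
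  attains the infimum.

  A minimiser has mean \(x\), or it could be shifted to the right. It has
  \(a = 1\), or \(Z/a\) would be a minimiser with smaller mean. Being a
  counterexample, it then has \(\nu \neq 0\).

  Add to \(Z\) an independent copy of \(y(\ppois(\eps) - \eps)\). The
  derivative of \(P\) at \(\eps = 0\) is
  \[
    \psi(y) = \prob(Z < -y) - P + yf(0) = P\cdot\big(y/\eta - \prob(D \leq y)\big),
  \]
  so \(\psi \geq 0\). Next multiply \(\nu\) by \(1 - \eps\) on \((c,\infty)\),
  where \(c > 0\), keeping the mean fixed. The derivative is now
  \(-\int_{(c,\infty)}\psi\,d\nu\), and it too is non-negative. Thus the
  continuous function \(\psi\) vanishes on the support of \(\nu\).
\end{proof}

Fix \(Z\) as in Lemma~\ref{lem:minimiser}. By Equation~\eqref{eq:lagrange},
\(\nu\) is carried by \((0,\eta]\), so that \(H \leq \eta\), and \(D\)
stochastically dominates the uniform distribution on \([0,\eta]\), so that
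\(R \geq \eta/2\). Also \(g(y) = 1/\eta\) at every positive point of the
support of \(\nu\), since \(\psi\) has a minimum there. The Gaussian component
now forces \(g\) to have two bumps.

\begin{lemma} \label{lem:bumps}
  There are \(\lambda \geq x\) and \(y \geq 24\lambda/7\) such that
  \(\prob(D \leq y) = y/\eta\) and, for all real \(u\),
  \[
    \eta g(u) \geq e^{-xu - u^2/2}, \qquad
    \eta g(y+u) \geq e^{-\lambda u - u^2/2}.
  \]
\end{lemma}

\begin{proof}
  As \(g\) is a multiple of a mixture of normal densities with variance \(1\),
  the function \(\log g(u) + u^2/2\) is convex. Write
  \(\lambda(y) = -\eta g'(y)\). Evaluating Equation~\eqref{eq:stein} and its
  derivative at \(u = 0\) gives \(\eta g'(0) = -x\) and
  \[
    \eta g''(0) = x^2 - 1 + \int y\big(\lambda(y) - x\big)\,\nu(dy).
  \]
  By convexity \(\eta g''(0) - x^2 \geq -1\), so the integral is non-negative.
  Hence some \(y > 0\) in the support of \(\nu\) has
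  \(\lambda = \lambda(y) \geq x\). The two lower bounds say that the convex
  function lies above its tangents at \(0\) and at \(y\).

  The average of \(\eta g\) over \([0,y]\) is \(1\), so
  \(\int_0^y \log(\eta g) \leq 0\) by Jensen's inequality. Using the first
  bound on \([0,y/4]\) and the second on \([y/4,y]\) we get
  \[
    \frac{(9\lambda - x)y^2}{32} - \frac{28y^3}{384} \leq 0 .
  \]
  Therefore \(7y/3 \geq 9\lambda - x \geq 8\lambda\).
\end{proof}

On the other hand, \(P \leq 1/e\) leaves little room for overshoot or for
spread in \(D\).

\begin{lemma} \label{lem:room}
  Let \(\omega = \expect(H)\) and \(v = \var(D)/L\). Then
  \[
    R = \eta - \omega - v
    \qquad\text{and}\qquad
    v + \tfrac45\omega < 2x .
  \]
\end{lemma}

\begin{proof}
  Lemma~\ref{lem:idtilt} and Equation~\eqref{eq:lagrange} give
  \(L = (1 + \int y^2\,d\nu)/\eta = \var(Z)/\eta\). Since \(L_s\) is the tilted
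  mean of \(Z\) plus the tilted mean of \(D\), its derivative at \(s = 0\) is
  \(\var(D) - \var(Z)\). By Lemma~\ref{lem:idtilt} the same derivative equals
  \(-L(\omega + R)\). This proves the identity.

  Put \(m_2 = \expect(D^2)\), \(\theta = m_2/R\) and \(c = R/\theta\). By
  Jensen's inequality for the size biased distribution,
  \(\expect(D^j) \geq R\theta^{j-1}\) for \(j \geq 1\). By convexity and
  \(H \leq \eta\) we also have a bound for the overshoot, and together these
  read
  \[
    \expect(e^{sD}) \geq 1 - c + ce^{s\theta}, \qquad
    \expect(e^{-sH}) \leq 1 - \frac{\omega}{\eta}(1 - e^{-s\eta}).
  \]
  The function \(1/(1 - c + ce^{s\theta})\) on \((0,\infty)\) has integral
  \[
    \frac{\log(1/c)}{\theta(1-c)} \leq \frac{1}{\theta\sqrt{c}} = \frac{1}{\sqrt{m_2}} .
  \]
  Its ratio to \(e^{-s\theta}\) is increasing, so the average of
  \(1 - e^{-s\eta}\) with respect to it is at least \(\eta/(\eta + \theta)\).
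  Lemma~\ref{lem:idtilt} now gives
  \[
    1 \leq -\log P
    \leq \frac{L}{\sqrt{m_2}}\Big(1 - \frac{\omega}{\eta + \theta}\Big).
  \]
  In particular \(\sqrt{m_2} \leq L\), whence
  \(\sqrt{m_2} \geq R + vL/(R+L)\). Inserting this, along with \(L = R + x\)
  and \(\theta = R + vL/R\), we obtain
  \begin{equation} \label{eq:room}
    \frac{v}{2R + x} + \frac{\omega}{2R + \omega + v(2 + x/R)} \leq \frac{x}{R + x}.
  \end{equation}

  For fixed \(R\) the left hand side increases when \(v\) and \(\omega\) are
  scaled up by a common factor. It is therefore enough to show that
  Equation~\eqref{eq:room} fails for \(v = 2xs\) and
  \(\omega = \frac52 x(1-s)\), where \(0 \leq s \leq 1\). With \(\rho = R/x\)
  it then reads
  \[
    \frac{s}{\rho + \frac12}
    + \frac{1-s}{\frac45\rho + 1 + s(\frac35 + \frac{4}{5\rho})}
    \leq \frac{1}{\rho + 1}.
  \]
  By Lemma~\ref{lem:bumps} we have \(R \geq \eta/2 \geq y/2 \geq 12x/7\), so
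  \(\rho > 1.6\). The average of the two denominators on the left, with weights
  \(s\) and \(1-s\), is thus at most
  \[
    \rho + 1 - s/2 + (1-s)(1.1s - 0.32)
    = \rho + 1 - (1.1s^2 - 0.92s + 0.32) < \rho + 1 .
  \]
  By convexity of the reciprocal, the inequality fails.
\end{proof}

The last two lemmas are incompatible.

\begin{proof}[Proof of Theorem~\ref{thm:id}]
  We begin with \(z = z_0 = x\). Taking \(Z = x - V\), the claim is that there
  is no counterexample. Suppose that there is one, and choose it as above.

  For \(\lambda > 0\) let \(m(\lambda)\) be the integral of
  \(e^{-\lambda u - u^2/2}\) over \(u > 0\), and let \(r(\lambda)\) be the mean
  of the corresponding probability density. Both are decreasing in \(\lambda\),
  and \(\lambda m(\lambda) = 1 - m(\lambda)r(\lambda)\). Write \(m_0 = m(x)\),
  \(r_0 = r(x)\) and \(\beta = 5x/2\). Since \(m_0\) is the Mills ratio at
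  \(x\), we have
  \[
    0.976 < m_0 < 0.977, \qquad r_0 < 0.687, \qquad
    m_0r_0 < 0.671, \qquad \beta < 0.844 .
  \]

  Take \(y\) and \(\lambda\) from Lemma~\ref{lem:bumps}, and put
  \(m = m(\lambda)\) and \(\mu = y + m\). Consider the measure that has density
  \(g\) on \([0,y]\) and density \(e^{-\lambda u - u^2/2}/\eta\) at \(y + u\)
  for \(u > 0\). It is dominated by the distribution of \(D\) and has mass
  \(\mu/\eta\). Let \(\bar u\) be its barycentre. The first bound in
  Lemma~\ref{lem:bumps} gives
  \[
    \eta\int_0^y (y-u)g(u)\,du
    \geq \int_0^\infty (y-u)e^{-xu - u^2/2}\,du = m_0(y - r_0),
  \]
  and so \(\mu\bar u \leq y^2 - m_0(y - r_0) + m(y + r_0)\). Now
  \(y \geq 24x/7 > 1.15\) and \(my \geq \frac{24}{7}(1 - mr_0)\). Consequently
  \begin{align*}
    \mu(\mu - \bar u - \beta)
    &\geq (m_0 - \beta)y - m_0r_0 + my + m^2 - (r_0 + \beta)m \\
    &\geq 2.908 - 3.887m + m^2 .
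  \end{align*}
  The last expression is decreasing for \(m \leq 0.977\) and exceeds \(0.06\)
  at that point. Since \(m \leq m_0\), we conclude that
  \(\bar u < \mu - \beta\).

  Put \(\zeta = \eta - \mu \geq 0\) and \(R' = \eta - \beta + v/4\). By
  Lemma~\ref{lem:room} we have \(R > R'\) and \(v < 2x\). It follows that
  \[
    R' - \bar u > \zeta + v/4
    \qquad\text{and}\qquad
    R' + x \leq \zeta + \mu - v/2 .
  \]
  In particular \(R > \bar u\), so the measure above is not the whole
  distribution of \(D\), and \(\zeta > 0\). Splitting the distribution into
  this measure and the rest gives \(\var(D) \geq (\mu/\zeta)(R - \bar u)^2\).
  As \((R - \bar u)^2/(R + x)\) increases with \(R \geq \bar u\),
  \[
    v = \frac{\var(D)}{R + x}
    > \frac{\mu(\zeta + v/4)^2}{\zeta(\zeta + \mu - v/2)} .
  \]
  This rearranges to \(v\zeta(\zeta - v/2) > \mu(\zeta - v/4)^2\), which is
  impossible because \(\zeta(\zeta - v/2) \leq (\zeta - v/4)^2\) and
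  \(0 \leq v < 2x < \mu\).

  Now let \(z > z_0\). Write \(V\) as the sum of a standard normal variable and
  an independent \(V'\), and let \(\varphi\) be the standard normal density.
  Then
  \[
    \prob(V > z) - \Phi(-z)
    = \int \big(\prob(V' > u) - \ind(u < 0)\big)\varphi(z-u)\,du .
  \]
  The bracket is non-positive for \(u < 0\) and non-negative for \(u > 0\),
  while \(\varphi(z-u)/\varphi(z_0-u)\) increases with \(u\). The integral is
  therefore at least \(\varphi(z)/\varphi(z_0)\) times its value at \(z_0\).
  Both the inequality and the case of equality follow.
\end{proof}

We return to the sum \(S\), with \(P\), \(D\) and \(R\) as in
Lemma~\ref{lem:tilt}, and consider sequences of parameters and distributions
along which
\begin{equation} \label{eq:sequence}
  \sigma \to \infty, \qquad d/\sigma \to z \in [0,2], \qquad
  P < \min\{B_{n,p,k}, C_{n,p,k}\}.
\end{equation}
The index of the sequence is suppressed. Since \(\sigma^2 \leq nq = t + d\), we
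have \(nq/t \to 1\), and thus \(B_{n,p,k} \to \Phi(-z)\) and
\(C_{n,p,k} \to 1/e\).

Since \(\expect|S - t| = 2PR + d\), the variables \((S-t)/c\) are tight
whenever \(\max\{R,\sigma\} = O(c)\). We recall the classical description of
their limits \cite[\S25]{GK}. Suppose that \(c \to \infty\) and that
\((S-t)/c\) converges in distribution to \(Z\). Then \(Z\) is infinitely
divisible, with some Gaussian variance \(a^2\) and a L\'evy measure \(\nu\) on
\((0,\infty)\). For every \(\eps > 0\) that is not an atom of \(\nu\),
\begin{equation} \label{eq:array}
  \begin{gathered}
    n\prob(Y > \eps c) \to \nu((\eps,\infty)), \qquad
    \frac{n\expect(Y; Y \leq \eps c) - t}{c} \to b_\eps, \\
    \frac{n\var(Y\ind(Y \leq \eps c))}{c^2} \to a^2 + \int_{(0,\eps]} y^2\,\nu(dy).
  \end{gathered}
\end{equation}
Here \(b_\eps\) is the drift in the L\'evy--Khintchine formula when the jumps
of size at most \(\eps\) are compensated.

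We first deal with fluctuations much larger than the binomial ones. This is
where \(C_{n,p,k}\) enters.

\begin{lemma} \label{lem:large}
  No sequence satisfies both Equation~\eqref{eq:sequence} and
  \(R/\sigma \to \infty\).
\end{lemma}

\begin{proof}
  Suppose that one does. Lemma~\ref{lem:tilt} gives
  \[
    -\log P \leq \Big(1 + \frac{d}{R}\Big)
    \int_0^\infty \frac{e^{-s(1 - q/R)}}{\expect(e^{s(D/R - 1)})}\,ds .
  \]
  The denominator is at least \(1\), so \(P \to 1/e\) and \(z \leq z_0\). If
  \(\prob(|D/R - 1| > \eps) \geq \eps\) held along a subsequence, the
  denominator would be at least \(1 + \eps(e^{-s\eps} - 1 + s\eps)\), and
  \(-\log P\) could not tend to \(1\). Hence \(D/R \to 1\) in probability.

  Pass to a subsequence along which \((S-t)/R\) has a limit \(Z\). On
  \((-\infty,0)\) its distribution consists of a single atom at \(-1\), of mass
  \(1/e\). An infinitely divisible distribution with an atom is a shifted
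  compound Poisson distribution \cite[Theorem~27.4]{Sato}. So the shift is
  \(-1\), and \(\nu\) has mass \(1\) and is carried by \([1,\infty)\).

  Put \(\delta = 1/50\) and \(\pi = \prob(Y > \delta R)\). Let \(W\) be the sum
  of \(n\) independent copies of \(Y\) conditioned on \(Y \leq \delta R\), and
  let \(\bar y \leq q\) be the mean of one such copy. Let \(M\) be independent
  of \(W\) and distributed as \(Y\) conditioned on \(Y > \delta R\). Write
  \[
    \Gamma = t - n\bar y, \quad W' = W - n\bar y, \quad
    \tau^2 = \var(W), \quad \gamma = \expect|W'|, \quad w = \sigma\bar y/q .
  \]
  By Equation~\eqref{eq:array} we have \(n\pi \to 1\), \(\Gamma/R \to 1\) and
  \(\gamma \leq \tau = o(R)\). Also \(w \leq \sigma = o(R)\). All inequalities
  below hold far enough along the sequence.

  Keeping only the outcomes with at most one large summand,
  \[
    P \geq (1-\pi)^n\big(1 - \prob(W \geq t) + n\pi\prob(W + M < t)\big).
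  \]
  Both probabilities on the right tend to \(0\), the first by Chebyshev's
  inequality and the second because \(P \to 1/e\). By Bernoulli's inequality,
  \[
    \frac{(1-\pi)^n}{C_{n,p,k}} \geq 1 + \frac{nq/t - n\pi}{1 - q/t}.
  \]
  From \(q = \bar y + \pi(\expect(M) - \bar y)\) and \(nq = t + d\) we get
  \[
    \Gamma\Big(\frac{nq}{t} - n\pi\Big)
    = n\pi(\expect(M) - \Gamma) - \bar y\Big(n\pi + \frac{nd}{t}\Big)
    \geq n\pi(\expect(M) - \Gamma - w),
  \]
  where the last step uses \(z < 1\) and \(\sigma \to \infty\). Altogether,
  there are numbers \(c_1 \to 1\) such that
  \[
    \frac{P}{C_{n,p,k}} - 1 \geq \expect\big(h(M - \Gamma)\big) - \prob(W \geq t),
    \qquad
    h(\xi) = c_1\frac{\xi - w}{R} + n\pi\prob(W' < -\xi).
  \]
  We reach a contradiction by showing that \(h(\xi) \geq \prob(W \geq t)\) for
  all \(\xi > \delta R - \Gamma\).

  Two estimates are needed. First,
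  \(\expect(W'^4) \leq 3\tau^4 + \delta^2R^2\tau^2 \leq 4\delta^2R^2\tau^2\),
  and H\"older's inequality \(\tau^6 \leq \gamma^2\expect(W'^4)\) then yields
  \(\tau^2 \leq 2\delta R\gamma\). Second, if \(\bar y > 0\), then \(W\) is a
  sum of \(N \sim \pbinom(n,q)\) independent non-negative terms with a common
  distribution of mean \(\bar y/q\). Equation~\eqref{eq:feige} shows that for
  fixed \(j \geq 0\),
  \begin{equation} \label{eq:noise}
    \prob(W' < -jw) \geq e^{-1}\prob(N + 1 \leq nq - j\sigma) \to e^{-1}\Phi(-j).
  \end{equation}

  Put \(\kappa = \max\{2w, \gamma/4\} = o(R)\). By Chebyshev's inequality,
  \[
    \prob(W \geq t) \leq \tau^2/\Gamma^2 \leq 3\delta\gamma/R \leq \kappa/(4R).
  \]
  We claim that \(\prob(W' < -\kappa) \geq 6\kappa/R\). This is trivial if
  \(\kappa = 0\), and follows from Equation~\eqref{eq:noise} if
  \(\kappa = 2w > 0\). If \(\kappa = \gamma/4 > 0\), then
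  \(\expect(-W'; W' < -\kappa) \geq \gamma/2 - \gamma/4\), and the
  Cauchy--Schwarz inequality gives
  \(\prob(W' < -\kappa) \geq \gamma^2/(16\tau^2) \geq \kappa/(8\delta R)\).

  It remains to check that \(h(\xi) \geq \kappa/(4R)\), and there are four
  cases. If \(\xi \geq \kappa\), the first term of \(h\) is at least
  \(c_1\kappa/(2R)\). If \(0 \leq \xi < \kappa\), the first term is at least
  \(-c_1\kappa/(2R)\) and the second at least \(6n\pi\kappa/R\). If
  \(-R/10 \leq \xi < 0\), then
  \(\prob(W' < -\xi) \geq \prob(W' \leq 0) \geq 1/(2e) - o(1)\), by
  Equation~\eqref{eq:noise} or because \(W' = 0\), and so
  \(h(\xi) \geq 1/(2e) - 1/10 - o(1)\). Finally, if
  \(\delta R - \Gamma < \xi < -R/10\), then \(\prob(W' < -\xi) \geq 1 - o(1)\)
  by Chebyshev's inequality, and \(h(\xi) \geq \delta - o(1)\). The error terms
  do not depend on \(\xi\).
\end{proof}

On the binomial scale, Theorem~\ref{thm:id} forces the sum to be so close to a
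binomial one that Lemma~\ref{lem:criterion} applies.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Both \(B_{n,p,k}\) and \(C_{n,p,k}\) are attained, so only the lower bound
  needs proof. By Theorem~\ref{thm:tail} it holds when \(d \geq 2\sigma\). If
  no \(\sigma_0\) existed, there would thus be a sequence satisfying
  Equation~\eqref{eq:sequence}. By Lemma~\ref{lem:large} the ratio
  \(R/\sigma\) is bounded along it. We may then assume that \((S-t)/\sigma\)
  converges in distribution to some \(Z\), and use Equation~\eqref{eq:array}
  with \(c = \sigma\).

  By Fatou's lemma,
  \[
    \expect(Z) = b_\eps + \int_{(\eps,\infty)} y\,\nu(dy)
    \leq b_\eps + \liminf \frac{n\expect(Y; Y > \eps\sigma)}{\sigma} = z .
  \]
  Let \(U_\eps = U\ind(U \leq \eps\sigma)\). Since
  \(nq\expect(U_\eps) = t + O(\sigma)\), we have \(\expect(U_\eps) \to 1\).
  Moreover,
  \begin{equation} \label{eq:split}
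    n\var(Y\ind(Y \leq \eps\sigma)) = nq\var(U_\eps) + \sigma^2\expect(U_\eps)^2 .
  \end{equation}
  Letting \(\eps\) tend to \(0\) in Equation~\eqref{eq:array} shows that
  \(a \geq 1\). In particular \(Z\) has no atoms, so with
  \(z' = \max\{z, z_0\}\),
  \[
    \prob(Z < 0) = \lim P \leq \min\{\Phi(-z), 1/e\} = \Phi(-z').
  \]
  Theorem~\ref{thm:id}, applied to \(V = z' - Z\) at the threshold \(z'\), now
  shows that \(Z \sim \pnorm(z',1)\). As \(\expect(Z) \leq z\), this means that
  \(z = z' > 0\).

  We therefore have \(a = 1\), \(\nu = 0\) and \(b_1 = z\). With \(\eps = 1\),
  Equations~\eqref{eq:array} and~\eqref{eq:split} give
  \(nq\expect(U - U_1) = o(\sigma)\) and \(nq\var(U_1) = o(\sigma^2)\). Hence
  \[
    \Delta \leq \expect|T_t - t|
    \leq \sqrt{t\var(U_1)} + 2t\expect(U - U_1) = o(\sigma).
  \]
  Since \(d/\sigma \to z > 0\), the left hand side of the condition in
  Lemma~\ref{lem:criterion} tends to infinity. So eventually
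  \(P \geq B_{n,p,k}\), contrary to Equation~\eqref{eq:sequence}.
\end{proof}

The corollaries follow by a change of location and scale.

\begin{proof}[Proof of Corollary~\ref{cor:quantile}]
  If \(x_0 = x_1\), then \(X \geq x_1\) almost surely and there is nothing to
  prove. Otherwise \(\min\{X, x_1\}\) has mean \(qx_0 + px_1\) and equals
  \(x_1\) with probability at least \(p\). The distribution of
  \((\min\{X, x_1\} - x_0)/(x_1 - x_0)\) thus lies in \(\mathcal{F}_p\), and
  Theorems~\ref{thm:main} and~\ref{thm:tail} apply to it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
  For \(n \geq 2k\) and \(p = k/n\) we have \(\sigma^2 \geq k/2\). By the
  central limit theorem we may fix an integer \(k \geq 2\sigma_0^2\) such that
  \(B_{n,k/n,k} \geq 1/e\) for all \(n \geq 2k\). Take \(K = 2k\), so that the
  assumption implies \(n \geq 2k\). An increasing affine map sends the
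  essential supremum of \(X\) to \(1\) and its mean to \(p = k/n\), and the
  resulting distribution lies in \(\mathcal{F}_p\). Since
  \(C_{n,k/n,k} = (1-1/n)^n < 1/e\), the claim follows from
  Theorem~\ref{thm:main}.
\end{proof}

\end{document}
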